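# Costly Contributions Can Replace Exploration: Greedy Learning with User Generated Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether a user generated content platform needs to explore at all. Exploration pays contributors in exposure regardless of quality, so Liu and Ho (2018) rationed it by dropping contributions at random. The alternative, always displaying the content of highest posterior mean, is known to get stuck. We show that strategic contribution can remove this failure.

In our model one item is displayed per round. Qualities are i.i.d. from a known atomless distribution, and each user privately knows her own. Contribution costs are positive, take finitely many values, and are independent of quality. The greedy platform conditions on the decision to contribute, and gives the top score to a contribution that had probability zero.

If everyone contributes, its regret is linear. In every equilibrium in cutoff strategies, its regret against the best possible quality is sublinear, however small the costs. When a fraction $\Theta(\epsilon^\beta)$ of qualities lies within $\epsilon$ of the top, the regret is $\Theta(T^{\beta/(\beta+1)})$ if the top quality is 1, and $\Theta(T^{(\beta+1)/(\beta+2)})$ otherwise. The first rate matches the lower bound for arbitrary algorithms facing non-strategic arms. We prove that such equilibria exist when users observe nothing, or only who contributed earlier. The bounds also hold when users observe votes, but there we leave existence open.

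## Introduction

A platform that hosts answers, reviews or videos learns the quality of content by displaying it. Displays are also what contributors want. Liu and Ho (2018) identified the resulting *curse of exploration*: a bandit algorithm that tests every new arm rewards every contribution and is flooded. Their algorithm `Rand_UCB` keeps exploring but discards most contributions by lottery. Its regret is measured against the arms that survive the lottery. They also point to a stronger benchmark, the best content that could have been contributed.

The obvious way to stop paying for exploration is to stop exploring. A platform that displays the item it currently believes best never asks a viewer to sacrifice for later viewers. But such a platform settles on a mediocre item, because an untested newcomer looks worse than a proven incumbent. It seems that one must choose between a flood and stagnation, or design a mechanism to steer between them.

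This reasoning treats a newcomer as a random draw. A user who knows her quality and pays to contribute is not one. As the incumbent improves, only better users find contributing worthwhile, so newcomers look better too. The question is whether this selection keeps pace indefinitely, and at what speed.

In this paper we answer both parts, under the assumptions listed in the abstract. We call the platform's rule `Greedy`.

- If everyone contributes, `Greedy` has linear regret for every atomless quality distribution (Lemma 2).
- With positive costs, every cutoff equilibrium has sublinear regret for every such distribution (Theorem 8). This holds against the stronger benchmark.
- For polynomial tails, all cutoff equilibria have the same order of regret, which we determine (Theorem 9). For uniform qualities and a common cost $c$, it is $\Theta(\sqrt{T/c})$, with only $O(\sqrt{T/c})$ expected contributions.
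- Cutoff equilibria exist when users observe nothing or only the earlier contribution decisions (Theorem 4).

For comparison, with unlimited non-strategic arms of uniform quality, the best possible regret is asymptotically $\sqrt{2T}$ (Berry et al. 1997; Bonald and Proutière 2013). `Greedy` attains this order without one exploratory display. When $c$ is a large enough constant, its regret is below $\sqrt{2T}$.

The proof is an accounting argument. Under `Greedy`, at most one arm can climb through any given score and stay above it, so the total movement of scores is bounded. A user contributes only if she expects enough displays to cover her cost, and displays move her score. Users with mediocre content therefore cannot keep contributing for long.

## Related Work

The exposure model comes from Ghosh and McAfee (2011). Ghosh and Hummel (2013) added bandit learning with simultaneous contributions, and Liu and Ho (2018) introduced the sequential problem that we build on. Ghalme et al. (2021) and Zheng, Xu, and Yang (2026) study arriving arms without incentives. The non-strategic benchmark for our rates is the infinite-armed bandit, where regret is $\Omega(T^{\beta/(\beta+1)})$ under tail exponent $\beta$ (Berry et al. 1997; Wang, Audibert, and Munos 2008).

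Incomplete learning in bandits goes back to Rothschild (1974), and Banihashem et al. (2023) prove general linear regret bounds for myopic agents. Known remedies withhold information (Kremer, Mansour, and Perry 2014), pay agents (Frazier et al. 2014), or rely on diverse contexts (Kannan et al. 2018). The closest positive result is by Bayati et al. (2020). They obtain $\tilde O(\sqrt T)$ regret for Bernoulli arms with a uniform prior by pulling about $\sqrt T$ arms once each and then following empirical means. Those initial pulls are forced exploration, which our platform never performs.

The idea that a sunk expense signals quality is due to Nelson (1974). Bates et al. (2022) use self-selection by informed applicants to design statistical tests. The closest economic idea is that of Bar-Isaac (2003), where a single informed seller signals quality by staying in the market, so that a good seller is eventually recognized. Our contributors act only once, and we ask how fast the best of a growing population is found. Bergemann and Välimäki (1996) obtain experimentation through prices, and Vellodi (2018) designs ratings to encourage entry.

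## Setting

**User and content models.** There are $T$ rounds. In round $t$ the platform displays one arm $a_t$ contributed before $t$ and receives a $\mathrm{Bernoulli}(q_{a_t})$ vote. If there is no arm yet, we set $q_{a_t}=0$. User $t$ then decides whether to contribute her own content, called arm $t$.

Qualities $q_t$ are i.i.d. from an atomless distribution $F$ on $[0,1]$. Let $b$ be the top of its support, and let $\rho(\epsilon)=\Pr[q_t>b-\epsilon]$. Costs $c_t$ are i.i.d., independent of the qualities, and take finitely many positive values. The smallest value is $c$, and it has probability $g$. The horizon and both distributions are common knowledge. A contributor's utility is her expected number of displays minus $c_t$. Abstaining gives zero.

User $t$ bases her decision on $t$, $q_t$, $c_t$ and a public *record* $I_t$. The record is a function of the displays, votes and contribution decisions so far, and it determines $I_{t-1}$. For example, it may be blank, list who has contributed, or contain the whole history. Unlike in Liu and Ho's model, users do not observe the true quality of other users' content.

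**Cutoffs.** A cutoff strategy specifies, for each record, a cutoff in $[0,b]$ that is nondecreasing in the cost. The user contributes when her quality exceeds it. Let $\theta_t$ be the cutoff at the lowest cost, and let $D_t=b-\theta_t$. Given $I_t$, let $u_t$ be the probability that user $t$ contributes. Let the *pool* $\nu_t$ be the law of her quality given that she does. For every set $W\subseteq(\theta_t,b]$,

$$g\rho(D_t)\le u_t\le\rho(D_t),\qquad gF(W)\le u_t\,\nu_t(W)\le F(W).\tag{1}$$

**Objective of the platform.** We measure regret against the best possible quality:

$$R(T)=\sum_{t=1}^T\mathbb E[b-q_{a_t}].$$

This is at least the regret against the best content held by any earlier user, whether or not she contributed. We also count contributions, particularly those of low quality.

## A Warm-Up Setting: Fixed Cutoffs

First let the cutoffs be given. The *score* $m_t(n)$ of arm $t$ is its posterior mean after its first $n$ votes, starting from the prior $\nu_t$. If $\theta_t=b$, a contribution has probability zero, and we give it score $b$ permanently. This is the limit of the score as $\theta_t\uparrow b$.

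**Algorithm 1: Greedy**

```
for t = 1, ..., T do
    display an arm of highest score, and update its score with the vote
    if user t contributes then add her arm with prior ν_t
end for
```

Ties may be broken by any randomized, history-dependent rule. Let $\mu_t$ be the score of the arm displayed in round $t$, or zero if there is none. The likelihood of a history factorizes over the users' qualities, so scores are posterior means given the whole history. Hence $R(T)=\sum_t\mathbb E[b-\mu_t]$.

We draw each arm's votes in advance as an infinite sequence, so that $m_t(n)$ is defined for all $n$. Let $N_t$ be the number of displays of arm $t$. Let $\mathcal G_t$ consist of the platform's random seed and the qualities, costs and vote sequences of all other arms. It determines $I_t$. Given $\mathcal G_t$ and that user $t$ contributes, $q_t$ has law $\nu_t$, her scores form a martingale, and $N_t$ is a bounded stopping time for her votes.

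Write $\mathbb E_t$ for expectation given $I_t$ and that user $t$ contributes. Put

$$\Delta_t=m_t(N_t)-m_t(0),\qquad Q_t=\mathbb E_t[\Delta_t^2].$$

**Lemma 1.** *For every $x$, at most one contributed arm satisfies $m_t(0)\le x<m_t(N_t)$. Consequently, for every $D\le b$,*

$$\mathbb E\sum_{t:\,0<D_t\le D}u_tQ_t\le 2D^2 .$$

*Proof.* Such an arm has a last round in which it is displayed with score at most $x$. Afterwards its score stays above $x$. If there were two such arms, the later of these two rounds would display a score at most $x$ while a higher score was available. This is impossible.

Arms with $D_t\le D$ have scores in $[b-D,b]$. Integrating the first claim over this interval shows that their values of $\Delta_t^+$ sum to at most $D$. Since $\mathbb E_t\Delta_t=0$ and $|\Delta_t|\le D$, we have $Q_t\le2D\,\mathbb E_t\Delta_t^+$. Multiply by $u_t$, sum, and take expectations. □

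**Lemma 2.** *If every user contributes, then $R(T)=\Omega(T)$.*

*Proof.* Every pool equals $F$. Let $w>0$ be the variance of the score change caused by a first vote. The event $N_t\ge1$ is determined by $\mathcal G_t$, so $Q_t\ge w\Pr[N_t\ge1\mid I_t]$. By Lemma 1, at most $2/w$ arms are ever displayed, in expectation.

The same event is independent of $q_t$. So an arm of quality above $b-\epsilon$ is ever displayed with probability at most $2\rho(\epsilon)/w$. Choose $\epsilon>0$ to make this at most $1/2$. Then $R(T)\ge\epsilon T/2$. □

## A Greedy Approach

### Equilibrium

Let $X_t(q)$ be the expected number of displays, given $I_t$, if user $t$ contributes content of quality $q$. It is a polynomial in $q$.

**Definition 3.** A *cutoff equilibrium* consists of cutoff strategies and a tie-breaking rule with the following property. When `Greedy` computes its scores from these strategies, then at every record of positive probability and for every cost $c'$, with cutoff $\theta$,

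$$X_t\le c'\ \text{ on }[0,\theta),\qquad X_t\ge c'\ \text{ on }(\theta,b].$$

Thus every user's decision is optimal. Our bounds use only two consequences:

$$X_t(q)\ge c\ \text{ for }q\in(\theta_t,b],\qquad X_t(\theta_t)\le c\ \text{ if }\theta_t>0.\tag{2}$$

The treatment of probability-zero contributions matters. If they were scored zero, there would be an equilibrium in which only the first user contributes. Our convention attributes a surprise to the best type, in the spirit of signaling refinements (Cho and Kreps 1987).

**Theorem 4.** *If the record is blank, or lists exactly which earlier users contributed, then a cutoff equilibrium exists for every $T$.*

The tie-breaking rule is determined together with the strategies, as in Simon and Zame (1990). Proofs omitted from the main text are in the supplementary materials.

### Incentive properties of Greedy

We show that cutoffs must rise, and then that the displayed score keeps up with them. For a distribution $\nu$ with mean $m$, define its *spread* as

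$$s(\nu)=\mathbb E_\nu(m-q)^+=\mathbb E_\nu(q-m)^+=\tfrac12\mathbb E_\nu|q-m|.$$

Note that $\theta_t+s(\nu_t)\le m_t(0)\le b-s(\nu_t)$.

The next lemma concerns a single arm. If the arm is displayed only while its score stays high, then weak members of its pool get exposure only to the extent that the score moves.

**Lemma 5.** *Let $q\sim\nu$, where $\nu$ is atomless on $[b-D,b]\subseteq[0,1]$ and $s(\nu)\ge\delta>0$. Put $\kappa=D/\delta$ and $v=1-b+D$. Let $m_n$ be the posterior mean after $n$ votes. If $N$ is a bounded stopping time with $m_n\ge m_0-\delta/4$ for all $n<N$, then*

$$\mathbb E[N\mid q\le m_0-\delta/2]\le \frac{C_0\kappa^8v}{D^4}\,\mathbb E(m_N-m_0)^2,$$

*where $C_0$ is an absolute constant.*

Earlier arms enforce such a lower limit on displayed scores. Define

$$\Lambda_t=\max_{j<t,\ j\text{ contributed}}\ \inf_{n\ge0}m_j(n),$$

with $\Lambda_t=0$ if there is no earlier arm. Every arm displayed after round $t$ has score at least $\Lambda_t$. Also, $\Lambda_t$ is determined by $\mathcal G_t$.

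**Theorem 6.** *Fix a cutoff equilibrium and $0<\epsilon<D\le b$. Let $S=\{t:\epsilon<D_t\le D\}$. Suppose $0<\delta\le D$ and $s(\nu_t)\ge\delta$ whenever $t\in S$. Call $t\in S$ safe if*

$$\Pr[\Lambda_t<m_t(0)-\delta/4\mid I_t]\le c/(2T),$$

*and unsafe otherwise. Put $\kappa=D/\delta$ and $L=\log(e+2T^2/c)$. The expected numbers of safe and unsafe rounds are at most, respectively,*

$$\frac{4C_0\kappa^8(1-b+D)}{c\,g\,\rho(\epsilon)\,D^2}\qquad\text{and}\qquad\frac{243\,\kappa^2L}{g\,\rho(\epsilon)}.$$

*Proof.* Let $t$ be safe. Condition on $\mathcal G_t$. If $\Lambda_t\ge m_t(0)-\delta/4$, apply Lemma 5 to $N_t$. Otherwise use $N_t\le T$. Averaging and using (2) gives

$$c\le\mathbb E_t[N_t\mid q_t\le m_t(0)-\delta/2]\le\frac c2+\frac{C_0\kappa^8(1-b+D)}{D^4}Q_t .$$

This bounds $Q_t$ from below. Since $u_t\ge g\rho(\epsilon)$, Lemma 1 gives the first claim.

For the second, divide $[b-D,b]$ into at most $9\kappa$ intervals of length at most $\delta/8$. Fix one, and let $x$ be its left endpoint minus $\delta/8$. Let $S'$ contain the rounds of $S$ whose initial score lies in this interval. For $t\in S'$,

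$$m_t(0)-\delta/4\le x\le m_t(0)-\delta/8 .$$

Apply the maximal inequality to the nonnegative martingale $b-m_t(n)$. It shows that a contributed arm $t$ ever has score below $x$ with probability at most $D/(D+\delta/8)\le1-1/(9\kappa)$. So, given the seed and the qualities, costs and vote sequences of all earlier arms, each $t\in S'$ produces $\Lambda_{t+1}\ge x$ with probability at least $\lambda=g\rho(\epsilon)/(9\kappa)$.

Let $k_t$ count the rounds of $S'$ before $t$. Then $e^{\lambda k_t}\mathbf 1\{\Lambda_t<x\}$ is a supermartingale, so its mean is at most 1. The record $I_t$ determines $k_t$, and an unsafe $t\in S'$ has $\Pr[\Lambda_t<x\mid I_t]>c/(2T)$. Therefore

$$\Pr[t\in S'\text{ is unsafe and }k_t\ge L/\lambda]\le(2T/c)e^{-L}\le1/T .$$

At most $L/\lambda+1$ rounds of $S'$ have $k_t<L/\lambda$. So $S'$ has at most $L/\lambda+2\le3L/\lambda$ unsafe rounds in expectation. Sum over the intervals. □

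High cutoffs would be useless if they merely kept everyone out. The next lemma excludes this.

**Lemma 7.** *In every cutoff equilibrium and for every $t<T$,*

$$\Pr[\mu_{t+1}<\theta_t\mid I_t]\le 2c\,\rho(2D_t)+\frac{c}{T-t}.$$

*Proof.* We may assume $\theta_t>0$. Let $W$ be the event that, after round $t$, all arms contributed before $t$ have scores below $\theta_t$. It contains the event $\mu_{t+1}<\theta_t$.

Suppose user $t$ contributes content of quality $\theta_t$. Her score never falls below $\theta_t$. On $W$, she is displayed in round $t+1$, and she keeps the slot at least until a later arm arrives with initial score at least $\theta_t$.

Consider a later user $j$ with $u_j>0$ and $m_j(0)\ge\theta_t$. This is impossible if $D_t=0$. Otherwise, Markov's inequality puts at least half of $\nu_j$ above $b-2D_t$, so $u_j\le2\rho(2D_t)$. Whatever the record, such an arm therefore arrives with probability at most $p=\min\{1,2\rho(2D_t)\}$ per round. By (2),

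$$c\ge X_t(\theta_t)\ge\Pr[W\mid I_t]\sum_{k=0}^{T-t-1}(1-p)^k\ge\frac{\Pr[W\mid I_t]}{p+1/(T-t)} .$$

The last step uses $(1-p)^n\le1/(1+np)$. □

### Is Greedy practical?

A score is the calibrated probability that the next viewer likes the item. A myopic viewer who saw the entire history would be content with the platform's choice. The platform hides nothing from viewers, pays nobody, and never discards content it believes to be better than what it displays. In exchange, it needs correct beliefs about who contributes, which `Rand_UCB` does not.

## Performance Analysis of Greedy

The results of this section hold for every form of the record. They start from the inequality

$$b-\mu_{t+1}\le D_t+\mathbf 1\{\mu_{t+1}<\theta_t\}.\tag{3}$$

**Regret and the number of low quality arms.**

**Theorem 8.** *For every $\epsilon\in(0,b)$, every cutoff equilibrium satisfies*

$$R(T)\le\big(\epsilon+2c\rho(2\epsilon)\big)T+O(\log T),$$

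*and has $O(\log T)$ expected contributions of quality at most $b-\epsilon$. The implied constants depend only on $F,c,g,\epsilon$. In particular, the regret and the expected number of contributions are $o(T)$, uniformly over cutoff equilibria.*

*Proof.* If $D_t>\epsilon$, then (1) gives

$$s(\nu_t)\ge\delta:=\frac g2\min_{x\in[0,1]}\int_{(b-\epsilon,b]}|q-x|\,dF(q).$$

This is positive because $F$ is atomless. By Theorem 6 with $D=b$, there are $O(\log T)$ such rounds in expectation. Only these rounds can produce a contribution of quality at most $b-\epsilon$.

For the other rounds, sum (3) using Lemma 7. This gives the regret bound. Those rounds also have $u_t\le\rho(\epsilon)$. The last claim follows because $\rho(\epsilon)\to0$ as $\epsilon\to0$. □

**The exact order of the regret.**

**Theorem 9.** *Suppose $\rho(\epsilon)=\Theta(\epsilon^\beta)$ on $(0,b]$ for some $\beta>0$. Let $\alpha=1$ if $b=1$ and $\alpha=2$ if $b<1$. Put*

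$$\epsilon_T=(cT)^{-1/(\beta+\alpha)}.$$

*There is a constant $C$, depending only on $F$ and $g$, such that for each $c>0$ and all sufficiently large $T$, every cutoff equilibrium satisfies*

$$T\epsilon_T/C\le R(T)\le C\,T\epsilon_T$$

*and has at most $C\,T\epsilon_T^\beta$ expected contributions.*

The same order holds against the best content that could have been contributed. The two benchmarks differ by $\sum_t O(t^{-1/\beta})=o(T\epsilon_T)$.

*Proof of the upper bounds.* Here and in the proof of the lower bound, $C$ depends only on $F$ and $g$ and may change between occurrences. By (1), whenever $D_t>0$,

$$C^{-1}(x/D_t)^\beta\le\nu_t(b-q<x)\le C(x/D_t)^\beta\qquad(0\le x\le D_t).\tag{4}$$

So for a small constant $\gamma$, the sets $\{b-q\ge\gamma D_t\}$ and $\{b-q<\gamma D_t/2\}$ both have mass bounded away from zero. One of them is at distance at least $\gamma D_t/4$ from the mean. Hence $s(\nu_t)\ge2D_t/\kappa$ for a constant $\kappa\ge 2$.

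For $j\ge0$, let $d_j=b2^{-j}$ and $S_j=\{t:d_j/2<D_t\le d_j\}$. Apply Theorem 6 to $S_j$ with $\delta=d_j/\kappa$. Since $(1-b+d_j)/d_j^2\le d_j^{-\alpha}$, the set $S_j$ contains in expectation at most

$$Cd_j^{-\beta-\alpha}/c\ \text{ safe rounds}\qquad\text{and}\qquad CLd_j^{-\beta}\ \text{ unsafe rounds}.$$

Therefore

$$\mathbb E\sum_tD_t\le T\epsilon_T+C\sum_{j:\,d_j\ge\epsilon_T}\Big(d_j^{1-\beta-\alpha}/c+Ld_j^{1-\beta}\Big).$$

The first terms form a geometric series with sum at most $C\epsilon_T^{1-\beta-\alpha}/c=CT\epsilon_T$. The second terms sum to $O(\log^2T)\max\{1,\epsilon_T^{1-\beta}\}=o(T\epsilon_T)$. In the same way, for large $T$,

$$\mathbb E\sum_tu_t\le CT\epsilon_T^\beta+C\sum_{j:\,d_j\ge\epsilon_T}\big(d_j^{-\alpha}/c+L\big)\le CT\epsilon_T^\beta .$$

By (3), it remains to bound $\sum_{t<T}\Pr[\mu_{t+1}<\theta_t]$. In a safe round the conditional probability is at most $c/(2T)$, because $\mu_{t+1}\ge\Lambda_t$ and $\theta_t\le m_t(0)-\delta$.

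For all other rounds use Lemma 7. The terms $c/(T-t)$ sum to $O(\log T)$. The terms $2c\rho(2D_t)$ sum in expectation to at most $CcL$ over the unsafe rounds of each $S_j$, and only $O(\log T)$ indices have $d_j^\beta\ge1/T$. Every remaining round has $2c\rho(2D_t)\le Cc/T$. The total is $O(\log^2T)=o(T\epsilon_T)$. □

## Discussions

### Why a small cost is enough

Here is the intuition for uniform qualities. When the cutoff is $1-D$, contributions arrive at rate about $D$. A weak contributor who is tried lasts about $1/D$ displays, so she needs a chance of about $cD$ of being tried. Trials then occur at rate $cD^2$, and each has a constant chance of shrinking the gap by a constant factor. This gives $D\approx(ct)^{-1/2}$ at time $t$.

The cost therefore sets the speed of learning. The chance of a trial plays the role of the admission probability in `Rand_UCB`, but here it is determined by the equilibrium.

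### Future directions

**Richer information.** When users observe votes, our bounds apply to every cutoff equilibrium, but we have not proved that one exists. We also do not cover users who see the true quality of earlier arms, or who are unsure of their own.

**Richer platforms.** Several display slots, costs correlated with quality, and the choice of effort remain open. We do not claim that `Greedy` is optimal among all mechanisms to which a platform could commit.

## Conclusion

When contributors know their quality and pay to be seen, a platform with one slot and correct beliefs can learn without exploring. In our model, every cutoff equilibrium of `Greedy` has sublinear regret and no flood of contributions. For polynomial tails that reach quality 1, its regret matches the lower bound for unrestricted exploration of non-strategic arms.

## Supplementary materials

### Proof of Theorem 4

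There are finitely many cutoffs, one for each round, record and cost. Let them range independently over $[0,b]$. When all cutoffs at a record equal $b$, take the pool to be the point mass at $b$. Pools (in the weak topology) and scores are then continuous in the cutoffs, since $F$ is atomless and each pool lies above its smallest cutoff.

If the record lists the contributors, define $X_t$ at every record by drawing their qualities independently from their pools. This agrees with conditioning at records of positive probability.

Fix $\xi>0$. Perturb `Greedy` by giving each arm a permanent bonus, drawn independently and uniformly from $[0,\xi]$. Almost surely there are no ties. The bonuses induce a distribution over the finitely many deterministic display policies, and this distribution is continuous in the cutoffs. Each $X_t(q)$ is jointly continuous in $q$, the cutoffs and that distribution.

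*Exposure is nondecreasing in quality.* Suppose user $t$ contributes. The record contains no votes or displays, so later contribution decisions do not depend on her quality. Fix these decisions, the bonuses and all other vote sequences. Compare a first run with quality $q$ to a second with quality $q'>q$, coupled so that every positive vote in her first sequence is positive in her second.

Turning a negative vote into a positive one multiplies the posterior density by an increasing function. So her score after $n$ votes is at least as high in the second run.

Let $r_1<r_2<\cdots$ be the rounds in which she is displayed in the first run. Let $n_j(k)$ be the number of displays of another arm $j$ before round $r_k$ in that run. We claim that in the second run her $k$th display occurs by round $r_k$, and that each $j$ has at most $n_j(k)$ displays before it.

We use induction on $k$. In the second run, start just after her display number $k-1$, or after round $t$ if $k=1$. At that point every $j$ has at most $n_j(k)$ displays. Any arm $j$ available by round $r_k$ lost to her in that round of the first run, when it had $n_j(k)$ votes and she had $k-1$. So, through round $r_k$, it cannot exceed $n_j(k)$ displays in the second run while she is waiting.

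If she were still waiting after round $r_k$, the second run would have made at most $k-1+\sum_jn_j(k)$ displays. This is one fewer than the first run, although both runs make the same number. The claim follows, and so $X_t$ is nondecreasing.

*Fixed point.* Map each cutoff $\theta$, belonging to cost $c'$, to the projection of $\theta+c'-X_t(\theta)$ onto $[0,b]$. Brouwer's theorem gives a fixed point. There,

$$\theta>0\ \Rightarrow\ X_t(\theta)\le c',\qquad\theta<b\ \Rightarrow\ X_t(\theta)\ge c'.\tag{5}$$

Let $\xi\to0$ along a sequence on which the cutoffs and the distribution over policies converge. Both (5) and monotonicity pass to the limit. A policy in the support of the limit is eventually in the support along the sequence, where it always displays a score within $\xi$ of the highest. It is therefore greedy for the limiting scores, so the limiting distribution is a tie-breaking rule.

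Monotonicity and (5) give the inequalities of Definition 3. Finally, suppose costs $c'<c''$ had cutoffs $\theta'>\theta''$. Then $c''\le X_t(\theta'')\le X_t(\theta')\le c'$, a contradiction. So cutoffs are nondecreasing in the cost. □

### Proof of Lemma 5

Let $y_1,y_2,\ldots$ be the votes. We first show that for any prior on $[1-v,1]$ and any $0<\eta\le v$,

$$\sum_{n\ge0}\Pr[|m_n-q|\ge\eta]\le17v/\eta^2.\tag{6}$$

Since $q(1-q)\le v$, the sample mean satisfies $\mathbb E(\bar y_n-q)^4\le3v^2/n^2+v/n^3$. Also, $m_n-\bar y_n$ is the conditional expectation of $q-\bar y_n$ given the votes. The inequalities of Jensen and Minkowski then give $\mathbb E(m_n-q)^4\le16\,\mathbb E(\bar y_n-q)^4$.

Put $k=v/\eta^2\ge1/v\ge1$. For $n\ge k$, Markov's inequality gives $\Pr[|m_n-q|\ge\eta]\le(8k/n)^2$. The sum in (6) is therefore at most

$$1+\int_0^\infty\min\{1,(8k/x)^2\}\,dx=1+16k\le17k .$$

Now let $B=\{q\le m_0-\delta/2\}$. After $n$ votes, let $\pi_n$ be the posterior probability of $B$ and $V_n$ the posterior variance of $q$. From $\delta\le s(\nu)\le\delta/2+D\pi_0$ we get $\pi_0\ge1/(2\kappa)$.

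By Bayes' rule, the next vote changes the posterior mean of any bounded function $\phi(q)$ by

$$\mathrm{Cov}_n(\phi(q),q)\,\frac{y_{n+1}-m_n}{m_n(1-m_n)} .$$

So the increment of $m_n$ has conditional variance

$$w_n=\frac{V_n^2}{m_n(1-m_n)}\ge \frac{V_n^2}{v}.$$

By Cauchy–Schwarz, the increment of $\pi_n$ has conditional variance at most $w_n/(4V_n)$. Write $Q=\mathbb E(m_N-m_0)^2=\mathbb E\sum_{n<N}w_n$.

Let $\sigma$ be the first $n$ with $\pi_n<\pi_0/2$. For $n<N\wedge\sigma$, posterior mass at least $\pi_0/2$ lies at least $\delta/4$ below $m_n$. Hence $V_n\ge V:=\pi_0\delta^2/32$. It follows that

$$\mathbb E[N\wedge\sigma]\le\frac{vQ}{V^2},\qquad\Pr[\sigma\le N]\le\frac4{\pi_0^2}\,\mathbb E(\pi_{N\wedge\sigma}-\pi_0)^2\le\frac Q{\pi_0^2V}.$$

On $B$, every $n<N$ has $|m_n-q|\ge\delta/4$. On the event $\sigma\le N$, apply (6) with $\eta=\delta/4$, using the posterior at time $\sigma$ as the prior. This gives

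$$\mathbb E[N\mathbf 1_B]\le\frac{vQ}{V^2}+\frac Q{\pi_0^2V}\cdot\frac{272\,v}{\delta^2}\le\frac{10^4\,vQ}{\pi_0^3\,\delta^4}.$$

Divide by $\pi_0$, and substitute $\pi_0\ge1/(2\kappa)$ and $\delta=D/\kappa$. The lemma holds with $C_0=16\cdot10^4$. □

### Proof of the lower bound in Theorem 9

We keep $\kappa$, $d_j$ and $S_j$ from the proof of the upper bounds. We show that arms with high cutoffs receive few displays, while arms with low cutoffs rarely reach a high score.

*Step 1. If $0<D_t\le b/2$, then $X_t(q)\le Cc(1+TD_t^\alpha)$ for all $q\in[\theta_t,b]$.*

Write $\theta=\theta_t$. Fix the record, and compare the laws $\Pr_q$ and $\Pr_\theta$ of the process when user $t$ contributes quality $q$ or $\theta$. Let $\ell_n$ be the likelihood ratio of $q$ to $\theta$ on her first $n$ votes. Under $\Pr_\theta$, each vote multiplies $\sqrt{\ell_n}$ by a factor of mean $1-h$, where

$$h=1-\sqrt{q\theta}-\sqrt{(1-q)(1-\theta)}\le\frac{D_t^2}{2\theta}+\frac{D_t^2}{2(1-\theta)}\le CD_t^\alpha .$$

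Let $\sigma$ be the first $n$ with $\ell_n>4$, and let $\tau=N_t\wedge\sigma$. By (2), $\mathbb E_\theta\tau\le c$. Hence

$$\mathbb E_q\tau=\mathbb E_\theta\sum_{n<\tau}\ell_n\le4c,\qquad\mathbb E_\theta(\sqrt{\ell_\tau}-1)^2=2h\,\mathbb E_\theta\sum_{n<\tau}\sqrt{\ell_n}\le4hc .$$

If $\sigma\le N_t$, then $\ell_\tau>4$, and so $\ell_\tau\le4(\sqrt{\ell_\tau}-1)^2$. Changing measure gives $\Pr_q[\sigma\le N_t]\le16hc$. Therefore $X_t(q)\le4c+16hcT$.

*Step 2. For every $j$ and $\eta>0$, some arm of $S_j$ reaches a score above $b-\eta$ during the run with probability at most $C(\eta/d_j)^\beta$.*

We may assume that $\eta/d_j$ is below a small constant. Put $\delta=d_j/\kappa$, so that in particular $\eta<\delta/16$. Each arm $t\in S_j$ starts with score at most $b-\delta$. Let $\sigma_t$ be the first $n$ with $m_t(n)>b-\delta/2$, and call the arm *promoted* if $\sigma_t\le N_t$.

By optional stopping and Markov's inequality, a promoted arm ends with score above $b-\delta$ with conditional probability at least $1/2$. By Lemma 1, at most one arm of $S_j$ ends there. So at most two are promoted, in expectation.

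We next bound the posterior mass of $G=\{b-q<2\eta\}$ at the moment of promotion. Let $f$ be the posterior density with respect to $\nu_t$ after $\sigma_t-1$ votes. It is proportional to $q^k(1-q)^{k'}$ for some $k,k'\ge0$, so it is log-concave.

At that time $b-q$ has posterior mean at least $\delta/2$ and is at most $d_j$. So $\{b-q\ge\delta/4\}$ has posterior mass at least $1/(4\kappa)$. This set therefore contains a point $x_1$ with $f(x_1)\ge1/(4\kappa)$. Let $x_2$ maximize $f$ on $[b-2\eta,b]$, and put $M=f(x_2)$.

Every point of $J=\{2\eta\le b-q<\delta/8\}$ lies between $x_1$ and $x_2$ and is nearer to $x_2$. Log-concavity gives

$$f\ge\min\{M,\sqrt{M/(4\kappa)}\}\quad\text{on }J.$$

Since $\eta/d_j$ is small, (4) gives $\nu_t(J)\ge1/C$. As $\int_Jf\,d\nu_t\le1$, we get $M\le C$, and hence $f\ge M/C$ on $J$. The posterior odds of $G$ against $J$ are thus at most $C\nu_t(G)\le C(\eta/d_j)^\beta$.

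The next vote raises the score, so it is positive. It multiplies these odds by at most $b/(b-\delta/8)\le2$. At promotion, $G$ therefore has posterior mass at most $C(\eta/d_j)^\beta$.

A score above $b-\eta$ requires promotion. By Markov's inequality, it also requires posterior mass at least $1/2$ on $G$. That mass is a nonnegative martingale, so after promotion it reaches $1/2$ with probability at most $C(\eta/d_j)^\beta$. Multiplying by the expected number of promotions proves Step 2.

*Step 3.* Put $D_*=\gamma_1\epsilon_T$ and $\eta=\gamma_2D_*$, where $\gamma_1,\gamma_2$ are small constants depending only on $F$ and $g$. By Step 1, for large $T$ the arms with $D_t\le D_*$ receive in expectation at most

$$T\rho(D_*)\cdot Cc(1+TD_*^\alpha)\le CT\big(cD_*^\beta+\gamma_1^{\beta+\alpha}\big)\le T/4$$

displays. Now sum Step 2 over all $j$ with $d_j>D_*$. The probability that any other arm reaches a score above $b-\eta$ is at most $C\gamma_2^\beta\le1/4$.

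So the expected number of rounds with $\mu_t>b-\eta$ is at most $T/2$. Hence $R(T)\ge\eta T/2=\gamma_1\gamma_2T\epsilon_T/2$. □
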